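\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Learning the EVaR-Optimal Arm in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tail risk of the total loss incurred in $T$ rounds of a stochastic bandit with losses in $[0,1]$. At tail probability $\delta$, the natural benchmark is the arm with the least Entropic Value-at-Risk (EVaR) at level $\rho=\log(1/\delta)/T$. We determine what it costs not to know this arm.
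In the nonparametric $K$-armed model, learning multiplies the level by $K$. The minimax quantile of the total loss is $T$ times an explicit EVaR at level $K\rho$, up to an additive $O(K+\sqrt{T\log K})$, for all $K$, $T$ and $\delta\le1/2$. A single index policy attains it, using only counts and empirical means.
For an arbitrary closed class of instances and fixed $\rho$, the price of learning is exactly the limit of a sequence of multi-stage Kullback--Leibler games. We prove that this limit cannot be removed: already for $15$ arms and $24$ instances, no finite formula built from suprema, infima, arithmetic, exponentials and logarithms gives its value. The last two results also hold for the usual high-probability regret, whose exact minimax rate is therefore not given by any decision-estimation coefficient.
\end{abstract}

\section{Introduction}

When rare large losses matter, decisions are compared through a risk measure such as the Value-at-Risk (VaR), the Conditional Value-at-Risk (CVaR) or the Entropic Value-at-Risk (EVaR) \cite{AJ12}. Most work on risk-aware bandits applies the risk measure to a single draw of each arm. One then bounds the number of pulls of inferior arms \cite{Mai13,BGKM21,Cha26}, or the time needed to identify the best arm \cite{AKJ21}. Ahmadipour and Garivier \cite{AG25} treat identification under EVaR for all laws on $[0,1]$. Their characteristic time, like that of \cite{GK16}, is the value of a max--min game over KL projections. They ask for a framework built on such projections that covers other risk criteria.

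A risk-averse agent also bears the losses incurred while learning, so it is the tail of the \emph{total} loss that matters. This point of view appears in \cite{VZ15} and in work on the tails of the regret \cite{FG21,SZZ22}. It explains why the EVaR-optimal arm is worth finding: this is the arm that an informed player should pull (Proposition~\ref{prop:oracle}). This paper determines how much worse an uninformed player must do.

\paragraph{Setting.}
An instance is a vector $\mu=(\mu_a)_{a\in[K]}$ of laws in $\Pc:=\Pc([0,1])$, with $K\ge2$. In round $t\le T$, a possibly randomized policy pulls an arm $A_t$, and observes and suffers a loss $X_t\sim\mu_{A_t}$. Let $S_T=\sum_{t\le T}X_t$. For a tail probability $\delta$, put
\[
L=\log(1/\delta),\qquad \rho=L/T,\qquad \VaR_\delta(Y)=\min\{y:\Pr(Y>y)\le\delta\},
\]
and $\CVaR_\delta(Y)=\inf_v\{v+\E(Y-v)^+/\delta\}$. For a law $P$ with mean $m(P)$ and $\Lambda_P(z)=\log\E_Pe^{zX}$, the EVaR at level $r>0$ has two equivalent forms \cite{AJ12}:
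\begin{equation}\label{eq:evar}
e_r(P)=\inf_{z>0}\frac{\Lambda_P(z)+r}{z}=\sup\{m(Q):\KL(Q\Vert P)\le r\}.
\end{equation}
This is $\mathrm{EVaR}_\alpha$ with $1-\alpha=e^{-r}$. Let $x^\star(\mu)=\min_ae_\rho(\mu_a)$. The \emph{price of learning} in a class $\Mc\subseteq\Pc^K$ is
\begin{equation}\label{eq:price}
R_T(\Mc,\delta)=\inf_{\text{policy}}\ \sup_{\mu\in\Mc}\ \big\{\VaR_\delta(S_T)-Tx^\star(\mu)\big\}.
\end{equation}

Our first result is a closed form in the model of \cite{AG25}. Write $\kl$ for the Bernoulli divergence and
\[
u_r(p)=e_r(\Ber(p))=\max\{q\in[0,1]:\kl(q,p)\le r\}.
\]
For all $K$, $T$, $\delta\le1/2$ and $p\in[0,1]$, we prove
\begin{equation}\label{eq:main}
Tu_{K\rho}(p)-3\sqrt{T\log(2K)}\ \le\ \inf_{\text{policy}}\ \sup_{\mu:\,x^\star(\mu)\le u_\rho(p)}\VaR_\delta(S_T)\ \le\ Tu_{K\rho}(p)+K .
\end{equation}
One policy attains the upper bound for all $p$ at once (Theorems~\ref{th:lower} and~\ref{th:upper}). Thus the worst-case guarantee of the learner at probability $\delta$ is the EVaR guarantee of the informed player at probability $\delta^K$.

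Our second result treats every closed class $\Mc$. For fixed $\rho$, the ratio $R_T/T$ converges, and its limit is within $2K/n$ of the value of an $n$-stage KL game (Theorem~\ref{th:game}).

Our third result shows that no finite formula describes this limit (Theorem~\ref{th:noformula}). So the template of finitely many optimizations over KL projections, which gives the exact constants of fixed-confidence identification, cannot be extended to the VaR or CVaR of the total loss in general classes.

\paragraph{Earlier work.}
Lower bounds on quantiles and on the CVaR of the regret are given in \cite{GL16,BZOS25,BOS26}. They identify the order of magnitude, whereas \eqref{eq:main} gives the leading term, from fixed $\delta$ with many arms down to exponentially small $\delta$. For general classes, the decision-estimation coefficients of \cite{FKQR21,FGH23} control the minimax regret up to logarithmic factors and an estimation term. Our one-stage game is a KL version of the constrained coefficient of \cite{FGH23}. The multi-stage game and its tracking rule adapt a construction of Komiyama, Tsuchiya and Honda \cite{KTH22} for fixed-budget identification, and are related to weak approachability \cite{Vie92}. Degenne and Serr\'e \cite{DS26} show that the constant of fixed-confidence identification is also a limit in general, but that it reduces to the classical formula on finite alphabets. Our obstruction occurs on a finite alphabet.

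\medskip\noindent\textbf{Organization of the paper:}
Section~\ref{sec:prelim} collects the properties of EVaR that we need. Section~\ref{sec:lower} gives the lower bound, the KL games and the impossibility theorem. Section~\ref{sec:alg} presents the algorithms. The longer proofs are in the appendices.

\subsection*{Why not identify the best arm first?}

EVaR is very expensive to estimate. For $p=\eps e^{-\rho/\eps}$ we have $\kl(\eps,p)\le\eps\log(\eps/p)=\rho$, so $u_\rho(p)\ge\eps$. Yet it takes of order $1/p$ samples to tell $\Ber(p)$ from the point mass at $0$, whose EVaR is $0$. Identification to accuracy $\eps$ can therefore cost exponentially many samples in $\rho/\eps$. The policy behind \eqref{eq:main} competes optimally with the EVaR-optimal arm without estimating the EVaR of any arm.

\section{Assumptions and Preliminaries}\label{sec:prelim}

We first justify the benchmark in \eqref{eq:price}.

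\begin{proposition}\label{prop:oracle}
Suppose that $\mu$ is known. Under every policy, the EVaR of $S_T$ at level $L$ is at least $Tx^\star(\mu)$. Equality holds if an EVaR-optimal arm is always pulled, and then $\VaR_\delta(S_T)\le\CVaR_\delta(S_T)\le Tx^\star(\mu)$. For fixed $\rho$, every policy has $\VaR_\delta(S_T)\ge Tx^\star(\mu)-o(T)$.
\end{proposition}

\begin{proof}
Conditioning round by round gives $\E e^{zS_T}\ge\exp(T\min_a\Lambda_{\mu_a}(z))$, which proves the first claim. If arm $a$ is always pulled, the EVaR of $S_T$ at level $L$ is $Te_\rho(\mu_a)$, and it dominates CVaR and VaR \cite{AJ12}. For the last claim, apply Theorem~\ref{th:game} below to $\Mc=\{\mu\}$. Choosing each $Q_a$ nearly optimal in \eqref{eq:evar} shows that $V_1\ge0$.
\end{proof}

We give $\Pc$ the weak topology, for which it is compact and $\KL$ is jointly lower semicontinuous. We write $X_{a,i}$ for the $i$th draw of arm $a$, and $\Lambda_p$ for $\Lambda_{\Ber(p)}$. The following facts are elementary; item (ii) appears in \cite{AG25}.

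\begin{lemma}\label{lem:facts}
Let $P\in\Pc$, $p\in[0,1]$ and $r>0$.
\begin{enumerate}
\item[(i)] We have $m(P)\le e_r(P)\le\min\{\max\supp P,\ m(P)+\sqrt{r/2}\}$. With $e_0(P)=m(P)$, the map $r\mapsto e_r(P)$ is concave.
\item[(ii)] The map $e_r$ is continuous on $\Pc$. In particular, $u_r$ maps $[0,1]$ continuously onto $[0,1]$.
\item[(iii)] We have $|u_r(p)-p-\sqrt{2rp(1-p)}|\le2r$.
\end{enumerate}
\end{lemma}

A law with mean at most $p$ satisfies $\Lambda_P\le\Lambda_p$ on $(0,\infty)$, a fact that underlies KL-UCB \cite{GC11}. This domination fails on the larger, nonconvex set $\{P:e_\rho(P)\le u_\rho(p)\}$. The next lemma shows that the Bernoulli line-crossing inequalities remain valid on this set up to time $T$.

\begin{lemma}\label{lem:ville}
Let $0<p<1$, and let $Y_1,Y_2,\dots$ be i.i.d.\ with a law $P\in\Pc$ such that $e_\rho(P)\le u_\rho(p)$. For all $\lambda>0$ and $\beta\ge\rho T$,
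\[
\Pr\Big(\exists n\le T:\ \lambda\sum_{i\le n}Y_i-n\Lambda_p(\lambda)>\beta\Big)\le e^{-\beta}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Model and the Lower Bound}\label{sec:lower}

\paragraph{The nonparametric model.}
Not knowing which of the $K$ arms has a given law already multiplies the level by $K$.

\begin{theorem}\label{th:lower}
Let $\delta\le1/2$ and $P\in\Pc$. For every policy there is an instance, one of whose arms has law $P$, on which
\[
\VaR_\delta(S_T)\ge Te_{K\rho}(P)-3\sqrt{T\log(2K)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $P=\Ber(p)$ gives the left side of \eqref{eq:main}.

\subsection{KL games and single-letter representations}

Let now $\Mc\subseteq\Pc^K$ be any nonempty closed class. We treat two costs together:
\[
c_\mu(a,x)=x-x^\star(\mu)\quad\text{(excess loss)},\qquad
c_\mu(a,x)=m(\mu_a)-\min_bm(\mu_b)\quad\text{(regret)}.
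\]
Both take values in $[-1,1]$. Put $C_T=\sum_{t\le T}c_\mu(A_t,X_t)$ and $R_T(\Mc,\delta)=\inf_{\text{policy}}\sup_{\mu\in\Mc}\VaR_\delta(C_T)$. For the excess loss this is \eqref{eq:price}. For the regret it is the usual minimax high-probability regret. We write $c_\mu(a,Q)=\E_Qc_\mu(a,X)$, which is continuous in $(\mu,Q)$ by Lemma~\ref{lem:facts}.

Consider a game with $n$ stages. In stage $j$, nature announces laws $Q^j\in\Pc^K$, and the learner answers with proportions $w^j$ in the simplex $\Sigma_K$. At the end, nature names an instance that explains the whole play within the KL budget $\rho$. The value is
\begin{equation}\label{eq:Vn}
V_n=\sup_{Q^1}\inf_{w^1}\cdots\sup_{Q^n}\inf_{w^n}\ \sup_{\mu\in\Mc}\bigg\{\frac1n\sum_{j,a}w^j_a\,c_\mu(a,Q^j_a)\ :\ \frac1n\sum_{j,a}w^j_a\,\KL(Q^j_a\Vert\mu_a)\le\rho\bigg\},
\end{equation}
with $0\cdot\infty=0$ and $\sup\emptyset=-\infty$. Nature may always announce the same member of $\Mc$, so $V_n\in[-1,1]$.

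\begin{theorem}\label{th:game}
Let $\Mc\subseteq\Pc^K$ be nonempty and closed, and fix $\rho>0$. For either cost, the limit
\[
V(\Mc,\rho)=\lim_{T\to\infty}\frac1T R_T(\Mc,e^{-\rho T})
\]
exists, and it is unchanged if VaR is replaced by CVaR. For every $n\ge1$,
\[
V_n\ \le\ V(\Mc,\rho)\ \le\ V_n+\frac{2K}{n}.
\]
\end{theorem}

The lower bound is proved in Appendix~\ref{app:gamelower}, and the upper bound in Appendix~\ref{app:gameupper}.

One might hope that duality reduces $V$ to a bounded number of stages, or to some other finite optimization problem. To rule this out, we use a broad notion of formula. The real exponential field was used for a similar purpose in channel coding by Agarwal \cite{Aga18}.

\begin{definition}
A \emph{single-letter formula} is a function of finitely many real variables whose graph is first-order definable, with real constants, in $(\R,+,\times,<,\exp)$.
\end{definition}

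This covers every expression made of finitely many arithmetic operations, exponentials, logarithms and case distinctions, together with suprema and infima over finite-dimensional sets described in the same way. Fix the numbers of arms, instances and atoms, and describe a class by the locations and weights of its atoms. Then EVaR and the characteristic time of identification are single-letter formulas. So are the offset and constrained decision-estimation coefficients on that alphabet. So is each $V_n$, since nature gains nothing by charging points outside the alphabet.

\begin{theorem}\label{th:noformula}
For either cost, no single-letter formula in $(\Mc,\rho)$ equals $V(\Mc,\rho)$ for all $\rho>0$ and all classes $\Mc$ of $24$ instances with $15$ arms and at most $4$ atoms per law. In particular, for every $n$ there are such a class and a level $\rho$ with $V_n<V(\Mc,\rho)$.
\end{theorem}

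The proof, in Appendix~\ref{app:noformula}, constructs an explicit family of classes indexed by $h\in(0,1)$. Nature can move the data back and forth across a strip of width $h$, and each complete crossing is costly for the learner. The value then detects whether $1/h$ is an integer or a half-integer, which no single-letter formula can do.

\section{Algorithms}\label{sec:alg}

We give a sampling rule for the nonparametric model, and then one for a general class.

\paragraph{Likelihood ratios.}
Fix a threshold $\beta\ge L$ and let $\bar p=e^{-K\beta/T}$. For $p\in(0,\bar p)$, the number $q=u_{K\beta/T}(p)$ lies in $(p,1)$ and solves $\kl(q,p)=K\beta/T$. Define
\begin{equation}\label{eq:ell}
\ell_p(x)=x\log\frac qp+(1-x)\log\frac{1-q}{1-p}=\lambda x-\Lambda_p(\lambda),\qquad \lambda=\log\frac{q(1-p)}{p(1-q)}>0 .
\end{equation}

\begin{lemma}\label{lem:mono}
For each $x\in[0,1]$, the map $p\mapsto\ell_p(x)$ is continuous and decreasing on $(0,\bar p)$.
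\end{lemma}

\begin{proof}
Differentiating $\kl(q,p)=K\beta/T$ gives
\[
\frac{dq}{dp}=\frac{q-p}{\lambda p(1-p)}=\frac qp\cdot\frac{1-e^{-\lambda}}{\lambda}=\frac{1-q}{1-p}\cdot\frac{e^\lambda-1}{\lambda}.
\]
Since $1-e^{-\lambda}<\lambda<e^\lambda-1$, both $q/p$ and $(1-q)/(1-p)$ decrease with $p$.
\end{proof}

\paragraph{Sampling rule (nonparametric model).}
If arm $a$ has been pulled $N_a$ times, its index is
\[
I_a=\inf\Big\{p\in(0,\bar p):\ \sum_{i\le N_a}\ell_p(X_{a,i})\le\beta\Big\},\qquad\inf\emptyset:=\bar p .
\]
The policy pulls an arm with the least index. The index depends only on $N_a$ and the empirical mean, and it can be computed by bisection. It inverts a family of line-crossing tests, in the sense of \cite{HRMS20}, each tuned to the sample size $T/K$.

\begin{theorem}\label{th:upper}
For every $p\in[0,1]$ and every $\mu\in\Pc^K$ with $x^\star(\mu)\le u_\rho(p)$, the index policy satisfies
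\[
\Pr\big(S_T>Tu_{K\beta/T}(p)+K\big)\le e^{-\beta}.
\]
With $\beta=L$, this gives $\VaR_\delta(S_T)\le Tu_{K\rho}(p)+K$. With $\beta=L+\log T$, it gives
\[
\CVaR_\delta(S_T)\le Tu_{K\rho}(p)+\sqrt{KT/(2L)}\,\log T+K+1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together with Theorem~\ref{th:lower}, this establishes \eqref{eq:main}.

\begin{corollary}\label{cor:price}
Let $\delta\le1/2$ and $D=\max_{p\in[0,1]}\{u_{K\rho}(p)-u_\rho(p)\}$. The price of learning \eqref{eq:price} satisfies
\[
TD-3\sqrt{T\log(2K)}\le R_T(\Pc^K,\delta)\le TD+K .
\]
Hence $V(\Pc^K,\rho)=D$ for the excess loss. Moreover, whenever $KL\to\infty$ and $KL/T\to0$,
\[
R_T(\Pc^K,\delta)=(1+o(1))\,(\sqrt K-1)\sqrt{T\log(1/\delta)/2}.
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{th:upper} with $p$ such that $u_\rho(p)=x^\star(\mu)$. For the lower bound, apply Theorem~\ref{th:lower} to $\Ber(p)$ with a maximizing $p$. Finally, Lemma~\ref{lem:facts}(iii) gives $|TD-(\sqrt K-1)\sqrt{TL/2}|\le2(K+1)L$, and all error terms are $o(\sqrt{KTL})$ in the stated regime.
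\end{proof}

\paragraph{Sampling rule (general class).}
In the game \eqref{eq:Vn}, the learner sees $Q^j$ before choosing $w^j$. Following \cite{KTH22}, we imitate this with a reserve of samples. Round each observation to a finite grid. Pull each arm $k$ times, and let $Q^1_a=F^0_a$ be its empirical law. In stage $j=1,\dots,n$, take $w^j$ from a nearly optimal strategy in the game. Pull each arm $a$ another $\lceil kw^j_a\rceil$ times, let $F^j_a$ be the empirical law of these new draws, and set
\begin{equation}\label{eq:update}
Q^{j+1}_a=(1-w^j_a)\,Q^j_a+w^j_a\,F^j_a .
\end{equation}
If $w^j_a=0$, take $F^j_a=Q^j_a$. Appendix~\ref{app:gameupper} specifies the grid and the strategy, and shows that $k$ slightly larger than $T/n$ gives the upper bound of Theorem~\ref{th:game}.

\section{Conclusion}

The EVaR-optimal arm is the benchmark for the tail of the total loss. In the nonparametric model, not knowing it multiplies the risk level by the number of arms. In a general class, the price is the limit of multi-stage KL games, and no finite formula can replace this limit.

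Three questions remain. Our closed form for CVaR is sharp only when $\log(1/\delta)$ is large compared with $\log T$, so the minimax CVaR at fixed $\delta$ is open. The examples behind Theorem~\ref{th:noformula} use large values of $\rho$, and we have not shown that the obstruction persists at each fixed level. Finally, that theorem concerns the exact value over all classes. It leaves room for formulas that are tight up to constant factors, and for exact formulas in special classes.

\begin{thebibliography}{99}\small
\bibitem{Aga18} M. Agarwal. Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels. arXiv preprint, 2018.
\bibitem{AKJ21} S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021.
\bibitem{AJ12} A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. \emph{J. Optim. Theory Appl.}, 155, 2012.
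\bibitem{AG25} M. Ahmadipour and A. Garivier. EVaR-optimal arm identification in bandits. arXiv:2510.04728, 2025.
\bibitem{BGKM21} D. Baudry, R. Gautron, E. Kaufmann and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. \emph{ICML}, 2021.
\bibitem{BOS26} R. Bongole, T. J. Oechtering and M. Skoglund. Instantiating Bayesian CVaR lower bounds in interactive decision making problems. arXiv:2604.12519, 2026.
\bibitem{BZOS25} R. Bongole, A. Zamani, T. J. Oechtering and M. Skoglund. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808, 2025.
\bibitem{Cha26} J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
\bibitem{DS26} R. Degenne and G. Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
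\bibitem{FG21} L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{FGH23} D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
\bibitem{FKQR21} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{GC11} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem{GK16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{GL16} S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. \emph{NeurIPS}, 2016.
\bibitem{HRMS20} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.}, 17, 2020.
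\bibitem{KTH22} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem{KP89} M. A. Krasnosel'skii and A. V. Pokrovskii. \emph{Systems with Hysteresis}. Springer, 1989.
\bibitem{Mai13} O.-A. Maillard. Robust risk-averse stochastic multi-armed bandits. \emph{ALT}, 2013.
\bibitem{SZZ22} D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. \emph{NeurIPS}, 2022.
\bibitem{VZ15} S. Vakili and Q. Zhao. Mean-variance and value at risk in multi-armed bandit problems. \emph{Allerton}, 2015.
\bibitem{Vie92} N. Vieille. Weak approachability. \emph{Math. Oper. Res.}, 17, 1992.
\bibitem{Wil96} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
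\end{thebibliography}

\appendix

\section{Proofs related to the Properties of EVaR}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:facts}}

(i) Use $zm(P)\le\Lambda_P(z)\le\min\{z\max\supp P,\ zm(P)+z^2/8\}$ in \eqref{eq:evar}. The first form of \eqref{eq:evar} is an infimum of affine functions of $r$, and it equals $m(P)$ at $r=0$.

(ii) Let $Z\ge r$. The function $\Lambda_P(z)/z$ is nondecreasing, with values in $[0,1]$. Hence restricting the infimum in \eqref{eq:evar} to $z\in[r/2,Z]$ raises it by at most $r/Z$. The restricted infimum is continuous in $P$, because $(P,z)\mapsto\Lambda_P(z)$ is continuous. Thus $e_r$ is a uniform limit of continuous functions. Also, $u_r(0)=0$ and $u_r(1)=1$.

(iii) Let $d=u_r(p)-p$. The case $p=0$ is trivial. If $p\ge e^{-r}$, then $1-p\le r$, so both $d$ and $\sqrt{2rp(1-p)}$ lie in $[0,2r]$. Otherwise $\kl(p+d,p)=r$, and Taylor's formula gives $d^2=2r\xi(1-\xi)$ for some $\xi\in[p,p+d]$. Therefore $|d^2-2rp(1-p)|\le2rd$. Divide by $d+\sqrt{2rp(1-p)}$. \qed

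\subsection{Proof of Lemma~\ref{lem:ville}}

Write $W_n=\sum_{i\le n}Y_i$. For every $z>0$, Ville's inequality for the martingale $\exp(zW_n-n\Lambda_P(z))$ gives
\begin{equation}\label{eq:ville}
\Pr\Big(\exists n:\ W_n>\frac{\beta+n\Lambda_P(z)}{z}\Big)\le e^{-\beta}.
\end{equation}
If $\Lambda_P(\lambda)\le\Lambda_p(\lambda)$, take $z=\lambda$ and we are done.

Suppose that $\Lambda_P(\lambda)>\Lambda_p(\lambda)$. For $0<z\le\lambda$, the concave function $t\mapsto t^{z/\lambda}$ lies above its chord on $[1,e^\lambda]$. Hence
\[
\E_P\frac{e^{zX}-1}{e^z-1}\ \ge\ \E_P\frac{e^{\lambda X}-1}{e^\lambda-1}\ >\ p ,
\]
that is, $\Lambda_P(z)>\Lambda_p(z)$. It follows that $f(z)=(\Lambda_P(z)+\rho)/z$ exceeds $u_\rho(p)$ on $(0,\lambda]$. The function $f$ is continuous and tends to infinity at $0$, so its infimum over $(0,\lambda]$ also exceeds $u_\rho(p)$.

By assumption, $\inf_{z>0}f(z)\le u_\rho(p)$. So for each $\xi>0$ there is $z>\lambda$ with
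\[
f(z)\le u_\rho(p)+\xi\le\frac{\Lambda_p(\lambda)+\rho}{\lambda}+\xi .
\]
We claim that
\[
\frac{\beta+n\Lambda_P(z)}{z}\le\frac{\beta+n\Lambda_p(\lambda)}{\lambda}+T\xi\qquad(0\le n\le T).
\]
At $n=0$ this holds because $z>\lambda$. At $n=T$ it follows from the previous display and $(\beta-\rho T)/z\le(\beta-\rho T)/\lambda$. Both sides are affine in $n$, which proves the claim. Apply \eqref{eq:ville} and let $\xi\downarrow0$. \qed

\section{Proofs related to Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Put $x=e_{K\rho}(P)$, $m=m(P)$ and $\xi=\sqrt{\log(2K)/T}$. It suffices to find an instance on which $\Pr(S_T\ge T(x-3\xi))>\delta$. If $x-2\xi\le m$, give every arm the law $P$. Hoeffding's inequality bounds this probability below by $1-(2K)^{-2}>1/2$.

Otherwise $m<x-2\xi<\max\supp P$, so there is $\lambda>0$ with $\Lambda_P'(\lambda)=x-2\xi$. Let $f(y)=\lambda y-\Lambda_P(\lambda)$ and $dQ=e^f\,dP$. The affine function $f$ satisfies $f(m)\le0$ by Jensen's inequality, and $f(x)\le K\rho$ by \eqref{eq:evar}. Using Lemma~\ref{lem:facts}(i) and $2L\log(2K)\ge1$, we obtain
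\begin{equation}\label{eq:f}
\frac TKf(x-\xi)\le L\Big(1-\frac{\xi}{x-m}\Big)\le L-\sqrt{\frac{2L\log(2K)}{K}}\le L-\frac1K .
\end{equation}

Let $\Qb$ be the law of the history when every arm has law $Q$. Under $\Qb$, the losses are i.i.d.\ with mean $x-2\xi$, whatever the policy does. So the event $E=\{x-3\xi\le S_T/T\le x-\xi\}$ has $\Qb(E)\ge1-1/(2K^2)$.

Let $\mathbb P_b$ be the law of the history when arm $b$ has law $P$ and the other arms have law $Q$. By the inequality of arithmetic and geometric means,
\[
\frac1K\sum_{b=1}^K\frac{d\mathbb P_b}{d\Qb}=\frac1K\sum_{b=1}^K\exp\Big(-\sum_{t:A_t=b}f(X_t)\Big)\ge\exp\Big(-\frac TKf(S_T/T)\Big).
\]
On $E$, the right side is at least $\delta e^{1/K}$ by \eqref{eq:f}. Therefore $\max_b\mathbb P_b(E)\ge\delta\,(1+1/K)(1-1/(2K^2))>\delta$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{th:game}}\label{app:gamelower}

Fix $v<V_n$ and $\eps\in(0,1)$. For $w\in\Sigma_K$, round each coordinate up to a multiple of $\eps/K$ and normalize. The result $\tilde w$ lies in a finite set $\widetilde\Sigma\subset\Sigma_K$ and satisfies $w\le(1+\eps)\tilde w$. In particular, $\Vert w-\tilde w\Vert_1\le2\eps$.

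Since $v<V_n$, we can attach to each $\omega=(\tilde w^1,\dots,\tilde w^n)\in\widetilde\Sigma^n$ laws $Q^j(\omega)$ and an instance $\mu(\omega)$ with two properties. First, $Q^j(\omega)$ depends only on $\tilde w^1,\dots,\tilde w^{j-1}$. Second, the constraint in \eqref{eq:Vn} holds and the objective exceeds $v$. These finitely many objects do not depend on $T$.

Take any policy. Cut the first $nk$ rounds into $n$ blocks of length $k=\lfloor(1-\eps)T/n\rfloor$, and let $w^j$ be the proportions of pulls in block $j$. Run the policy in the environment that uses, in block $j$, the laws $Q^j$ attached to $\tilde w^1,\dots,\tilde w^{j-1}$. With $J=|\widetilde\Sigma|^n$, there is an $\omega$ such that the event $E=\{(\tilde w^1,\dots,\tilde w^n)=\omega\}$ has probability at least $1/J$. This event has the same probability under the law $\Qb$ that uses the fixed laws $Q^j=Q^j(\omega)$. Put $\mu=\mu(\omega)$.

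On $E$, arm $a$ is pulled in block $j$ only if $\tilde w^j_a>0$, and then $\KL(Q^j_a\Vert\mu_a)<\infty$. For i.i.d.\ centered integrable variables, the largest absolute partial sum up to time $k$ is $o(k)$ almost surely. Apply this to the log-likelihood ratios and to the costs, for the finitely many relevant triples $(\omega,j,a)$. For all large $T$, uniformly in the policy, we get an event $E'\subseteq E$ with $\Qb(E')\ge1/(2J)$ on which the first $nk$ rounds satisfy
\begin{align*}
\log\frac{d\Qb}{d\mathbb P_\mu}&\le k\sum_{j,a}w^j_a\,\KL(Q^j_a\Vert\mu_a)+\frac{\eps^2\rho T}{2}\le\Big(1-\frac{\eps^2}2\Big)\rho T,\\
C_{nk}&\ge k\sum_{j,a}w^j_a\,c_\mu(a,Q^j_a)-\eps T\ge nk(v-2\eps)-\eps T .
\end{align*}
The first line gives $\mathbb P_\mu(E')>e^{-\rho T}$ for large $T$. The remaining rounds cost at least $-(T-nk)$. Letting $T\to\infty$, then $\eps\downarrow0$ and $v\uparrow V_n$, we obtain $\liminf_TR_T/T\ge V_n$. The same bound holds for CVaR, which dominates VaR. \qed

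\subsection{Proof of Theorem~\ref{th:noformula}}\label{app:noformula}

We use Wilkie's theorem \cite{Wil96}: every subset of $\R$ that is definable, with real constants, in $(\R,+,\times,<,\exp)$ is a finite union of points and intervals. We first analyze a deterministic game, and then realize it as a bandit class. For $h\in(0,1)$, put
\[
\eta=\frac{h^2}{50},\qquad\kappa=\frac{\eta}{300},\qquad\eps=\frac{\kappa\eta}2,\qquad\rho=\frac{24}\eta,\qquad r=\frac14+\kappa .
\]

\subsubsection{A deterministic game}

In each of $T$ rounds, the learner chooses a \emph{move} $(\theta,s)\in\{-1,0,1\}^2$. Nature then chooses a \emph{signal} $\sigma\in\{-1,0,1\}$. Put $y=2\sigma\,\mathbf 1\{\sigma=\theta\}$. Each round has four scores $g_j\in[-3,3]$, and each score has an associated level $v_j$:
\begin{align*}
g_1&=s-\sigma+\eta, & v_1&=-2, &\qquad g_3&=2\sigma-y+9\eta, & v_3&=-4\eta,\\
g_2&=1-h/2-|y|+\eta, & v_2&=-2, & g_4&=y-h+9\eta, & v_4&=h-4\eta .
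\end{align*}
A bar denotes the average over the $T$ rounds.

\begin{lemma}\label{lem:strip}
Suppose that $H=hT$ is an even integer.
\begin{enumerate}
\item[(a)] If $1/h$ is an integer, nature has a deterministic strategy such that, for all moves, some $j$ satisfies $\bar s\ge v_j+\eta$ and $\bar g_j\le-\eta$.
\item[(b)] If $1/h-1/2$ is an integer, the learner has a deterministic strategy such that, for all signals, every $j$ satisfies $\bar s\le v_j$ or $\bar g_j\ge\eta-2/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ and $Y$ be the running sums of $\sigma$ and $y$.

(a) Nature plays $1/h$ sweeps of $H$ rounds each, alternately with $\sigma=1$ and $\sigma=-1$, starting with $\sigma=1$. It stops, and plays $\sigma=0$ in any remaining rounds, if $Y/T\le h-10\eta$ at the end of an upward sweep, or if $Y/T\ge10\eta$ at the end of a downward sweep.

Suppose that it stops. Take $j=4$ in the first case and $j=3$ in the second. Then $\bar\sigma=v_j+4\eta$ and $\bar g_j\le-\eta$. If $\bar s\ge\bar\sigma-2\eta$, this $j$ works. Otherwise $\bar g_1\le-\eta$, and $j=1$ works because $\bar s\ge-1$.

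If nature never stops, each sweep changes $Y/T$ by at least $h-20\eta$. Then $\overline{|y|}\ge1-20\eta/h=1-2h/5$. Hence $\bar g_2\le\eta-h/10\le-\eta$, and $j=2$ works.

(b) The learner sets $s$ equal to the previous signal, with $s=0$ in the first round. Thus $|\bar s-\bar\sigma|\le1/T$, and $\bar g_1\ge\eta-1/T$. It chooses
\[
\theta=1\ \text{ if }Y=2Z-H<H,\qquad\theta=-1\ \text{ if }Y=2Z>0,\qquad\theta=0\ \text{ otherwise}.
\]
This is a discrete version of the play operator of hysteresis theory \cite{KP89}. It maintains
\begin{equation}\label{eq:inv}
0\le Y\le H,\qquad\min(2Z-H,\,H)\le Y\le\max(2Z,\,0).
\end{equation}
Indeed, all these quantities are even, and the bounds move by at most $2$ per round. The lower bound could overtake $Y$ only when $Y=2Z-H<H$ and $\sigma=1$, and then $Y$ rises with it. The upper bound is handled in the same way.

If $\bar s>v_3$, then \eqref{eq:inv} gives $2\bar\sigma-\bar y\ge\min(0,2\bar\sigma)\ge-8\eta-2/T$. If $\bar s>v_4$, it gives $\bar y\ge h-8\eta-2/T$. This settles $j=3$ and $j=4$.

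It remains to bound $F=\sum|y|$. Group the rounds with $y\ne0$ into maximal runs of the same sign, and let $l$ be the number of runs. By \eqref{eq:inv}, $F\le lH$. The quantity $2Z-Y$ equals $H$ just before and after a round with $y>0$. It equals $0$ at the start, and just before and after a round with $y<0$. The first run is positive, and $2Z-Y$ moves by at most $2$ per round. So each run is immediately preceded by at least $H/2$ rounds with $y=0$, which gives $F/2+lH/2\le T$. Therefore
\[
F\le\min(lH,\,2T-lH)=T-|T-lH|\le T-H/2,
\]
because $T/H$ is a half-integer. Hence $\bar g_2\ge\eta$.
\end{proof}

\subsubsection{The bandit class}

The class $\Mc_h$ has one arm for each of the nine moves, and six further arms $O_1,\dots,O_6$. Its instances are indexed by the $24$ \emph{labels} $(j,i)\in[4]\times[6]$. Give the three signals and the $24$ labels fixed distinct codes in $[0,1]$. Instance $(j,i)$ is defined as follows.
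\begin{itemize}
\item Arm $(\theta,s)$ shows each signal $\sigma$ with probability $\exp(-\rho(1+g_j/6))$, where $g_j$ is the score of $(\theta,s,\sigma)$. These probabilities sum to at most $3e^{-\rho/2}<1$. With the remaining probability, the arm shows the label $(j,i)$. The loss is $3/4+\kappa s+\eps\cdot\text{code}$, from which the learner can read the symbol shown.
\item Each arm $O_{i'}$ with $i'\ne i$ has loss $1$.
\item Arm $O_i$ has loss $1$ with probability $p_0=e^{-3\rho}$, and loss $b_j$ otherwise.
\end{itemize}
Here $b_j$ is defined by
\[
b_j+(1-b_j)u=\beta_j,\qquad\beta_j:=\tfrac12+\kappa(v_j-1),
\]
with $u=u_\rho(p_0)$ for the excess loss and $u=p_0$ for the regret. Since $\kl(q,p_0)\ge3\rho q-\log2$, we have $u\le0.4$. Also $\beta_j\in[0.49,0.5]$, so $b_j\in[0,1/2]$.

EVaR commutes with increasing affine maps, so $O_i$ has EVaR $\beta_j$ in the first case. It has mean $\beta_j$ in the second. All other arms have losses above $0.7$. Hence, for both costs,
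\[
C_T=\sum_{t\le T}\widetilde X_t-T\beta_j,\qquad\beta_j+r=\tfrac34+\kappa v_j,
\]
where $\widetilde X_t=X_t$ for the excess loss and $\widetilde X_t=m(\mu_{A_t})$ for the regret. A pull of $(\theta,s)$ has $\widetilde X_t\in3/4+\kappa s+[0,\eps]$.

By Theorem~\ref{th:game}, for rational $h$ we may compute $V(\Mc_h,\rho)$ along large $T$ such that $hT$ is an even integer.

\paragraph{If $1/h$ is an integer, then $V(\Mc_h,\rho)\ge r+2\eps$.}
Fix a policy and its random seed. Build a history as follows. Answer each move with the signal prescribed by Lemma~\ref{lem:strip}(a). Answer each pull of an $O$-arm with the loss $1$, and record it in the game as the move $(0,0)$, with the signal prescribed by the same strategy. Let $j$ be given by the lemma, and let $O_i$ be the least pulled $O$-arm.

Suppose that the $O$-arms are pulled $n$ times in all, so that $O_i$ is pulled at most $n/6$ times. Under instance $(j,i)$, the answers to these pulls have probability at least $e^{-\rho n/2}$. This is at least the probability of the corresponding recorded rounds, since $1+g_j/6\ge1/2$. These pulls also contribute at least $5n/6\ge3n/4$ to $\sum_t\widetilde X_t$. So under $(j,i)$ the history has probability at least
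\[
e^{-\rho T(1+\bar g_j/6)}\ge e^{-\rho T+4T},
\]
and on it $C_T\ge T(3/4+\kappa\bar s-\beta_j)\ge T(r+\kappa\eta)=T(r+2\eps)$.

Sum over the $24$ instances and average over the seed. Some instance has $\Pr(C_T\ge T(r+2\eps))\ge e^{-\rho T+4T}/24>e^{-\rho T}$, which proves the claim.

\paragraph{If $1/h-1/2$ is an integer, then $V(\Mc_h,\rho)\le r+\eps$.}
The policy follows Lemma~\ref{lem:strip}(b) as long as it sees only signals. Suppose that a label $(j,i)$ first appears in round $t+1$. The policy then computes the play that the strategy would produce with $\sigma=0$ in rounds $t+1,\dots,T$. If this completed play has $\bar s\le v_j$, the policy makes its remaining moves. Otherwise it pulls $O_i$ until the end. If no label appears, put $t=T$.

Work under instance $(j,i)$. A history whose completed play has $\bar s\le v_j$ satisfies $C_T\le T(r+\eps)$. Now consider a history with $\bar s>v_j$, so that $T\bar g_j\ge T\eta-2$. Let $n=T-t$, and let $k$ be the number of losses $1$ drawn from $O_i$. Since $1+g_j/6\le3/2$ in the $n$ completed rounds, the history has probability at most
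\[
\exp\Big(-\rho\Big[T\Big(1+\frac{\bar g_j}6\Big)-\frac{3n}2+3k\Big]\Big).
\]
Suppose that its probability exceeds $e^{-\rho T(1+\eta/12)}$. Then $n/2-k\ge T\eta/36-1/9$. For both costs, a pull of $O_i$ has $\widetilde X\le\frac12+\frac12\mathbf 1\{X=1\}$. Therefore
\[
\sum_{t'\le T}\widetilde X_{t'}\le T\Big(\frac34+\kappa+\eps\Big)-\frac{n-1}4+\frac k2\le T\Big(\frac34+\kappa+\eps-\frac\eta{72}\Big)+1 .
\]
We have $\eta/72>4\kappa$ and $v_j\ge-2$. For $T\ge1/\kappa$, the right side is thus at most $T(3/4+\kappa v_j+\eps)$, and again $C_T\le T(r+\eps)$.

We have shown that each history with $C_T>T(r+\eps)$ has probability at most $e^{-\rho T(1+\eta/12)}=e^{-\rho T-2T}$. The policy is deterministic and each law has at most four atoms, so there are at most $4^T$ histories. Hence $\Pr(C_T>T(r+\eps))\le e^{-\rho T}$, which proves the claim.

\subsubsection{End of the proof}

The numbers $\rho$, $r$, $\eps$ and all atoms and weights of $\Mc_h$ are definable functions of $h$. If $V$ were given by a single-letter formula, the set
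\[
\{h\in(0,1):\ V(\Mc_h,\rho)\le r+\eps\}
\]
would be definable. For every integer $l\ge2$, this set contains $1/(l+\frac12)$ and omits $1/l$. It is therefore not a finite union of points and intervals, which contradicts Wilkie's theorem. The last assertion of the theorem follows because each $V_n$ is a single-letter formula and $V_n\le V$. \qed

\section{Proofs related to Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

If $p\ge\bar p$, then $u_{K\beta/T}(p)=1$ and there is nothing to prove. The case $p=0$ follows from the others by letting $p\downarrow0$. So let $p\in(0,\bar p)$, with $q$ and $\lambda$ as in \eqref{eq:ell}. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:equiv}
I_a\le p\quad\Longleftrightarrow\quad\sum_{i\le N_a}\ell_p(X_{a,i})\le\beta .
\end{equation}

Let $a^\star$ be an arm with $e_\rho(\mu_{a^\star})\le u_\rho(p)$. By Lemma~\ref{lem:ville}, with probability at least $1-e^{-\beta}$ we have $I_{a^\star}\le p$ in every round. On this event, every arm has index at most $p$ whenever it is pulled. Apply \eqref{eq:equiv} to each pulled arm just before its last pull, and bound the term of that last pull by $\ell_p\le\lambda$. Summing over the arms gives
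\[
\lambda S_T-T\Lambda_p(\lambda)=\sum_{t\le T}\ell_p(X_t)\le K\beta+K\lambda .
\]
Since $K\beta=T\,\kl(q,p)=T(\lambda q-\Lambda_p(\lambda))$, this says that $S_T\le Tq+K$.

For CVaR, take $\beta=L+\log T$ and $v=Tu_{K\beta/T}(p)+K$. Then $\E(S_T-v)^+\le Te^{-\beta}=\delta$, so $\CVaR_\delta(S_T)\le v+1$. Finally, Lemma~\ref{lem:facts}(i) gives
\[
u_{K\beta/T}(p)-u_{K\rho}(p)\le\Big(\frac\beta L-1\Big)\big(u_{K\rho}(p)-p\big)\le\frac{\log T}{L}\sqrt{\frac{K\rho}2},
\]
which yields the stated bound. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:game}}\label{app:gameupper}

\paragraph{Discretization.}
Let $\Pi_i$ be the kernel that rounds $x$ at random to a neighboring multiple of $2^{-i}$, preserving the mean. It is weakly continuous, it fixes the laws supported on that grid, and $\Pi_i=\Pi_i\Pi_{i+1}$. By data processing and lower semicontinuity, $\KL(\Pi_iQ\Vert\Pi_iP)$ increases to $\KL(Q\Vert P)$. Let $V_n^{(i)}$ be the value of \eqref{eq:Vn} with this divergence in the constraint.

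We claim that $V^{(i)}_n\downarrow V_n$. Set the objective to $-\infty$ where the constraint fails. For fixed $w^1,\dots,w^n$, it is then upper semicontinuous in $(Q^1,\dots,Q^n,\mu)$, and it decreases with $i$ to the objective of \eqref{eq:Vn}. Infima preserve upper semicontinuity and commute with decreasing limits. For upper semicontinuous functions, the same is true of suprema over a compact space. Backward induction through \eqref{eq:Vn} proves the claim.

Fix $v>V_n$ and $\eps\in(0,1)$. Choose $i$ with $V_n^{(i)}<v$ and $2^{-i}\le\eps$, and write $\Pi=\Pi_i$. Fix a strategy of the learner that keeps the payoff of the discretized game below $v$. Run the rule \eqref{eq:update} with this strategy, the rounding $\Pi$ and $k=\lceil(1+\eps)T/n\rceil$. Only finitely many positions of the game can occur, so measurability is not an issue. The rule makes $T'$ pulls, where $T\le T'\le(n+K)k+nK$. The policy consists of the first $T$ of them.

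\paragraph{A telescoping inequality.}
Let $\varphi$ be convex, and finite on the laws involved. Applying $\varphi$ to \eqref{eq:update} and summing over $j$ gives
\begin{equation}\label{eq:tele}
\sum_{j=1}^nw^j_a\,\varphi(Q^j_a)+\varphi(Q_a^{n+1})\le\varphi(F^0_a)+\sum_{j=1}^nw^j_a\,\varphi(F^j_a),
\end{equation}
with equality if $\varphi$ is affine.

\paragraph{The true instance satisfies the constraint.}
Let $F$ be the empirical law of $l\le k$ draws from a law $P$ on $d=2^i+1$ points. Each possible value of $F$ has probability at most $e^{-l\KL(F\Vert P)}$, so $\E e^{l\KL(F\Vert P)}\le(k+1)^d$. Put
\[
G=k\sum_a\Big[\KL(F^0_a\Vert\Pi\mu_a)+\sum_{j=1}^nw^j_a\,\KL(F^j_a\Vert\Pi\mu_a)\Big].
\]
The size of each batch is fixed before the batch is drawn. Successive conditioning therefore gives $\E_\mu e^G\le(k+1)^{dK(n+1)}$. By Markov's inequality, $\mathbb P_\mu(G>nk\rho)\le e^{-\rho T}/T$ for all large $T$, uniformly in $\mu$. On the event $G\le nk\rho$, apply \eqref{eq:tele} with $\varphi=\KL(\cdot\Vert\Pi\mu_a)$. It shows that $\mu$ satisfies the constraint of the discretized game, and hence
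\[
\sum_{j,a}w^j_a\,c_\mu(a,Q^j_a)\le nv .
\]

\paragraph{The cost.}
Apply \eqref{eq:tele} with the affine function $\varphi=c_\mu(a,\cdot)$. Rounding the observations changes the cost by at most $\eps T'$, and rounding the batch sizes changes it by at most $nK$. So on the same event,
\[
C_T\le C_{T'}+(T'-T)\le nkv+Kk+nK+\eps T'+(T'-T).
\]
The complement of this event has probability at most $\delta/T$, and $|C_T|\le T$. Thus $\CVaR_\delta(C_T)$ obeys the same bound, with $T'$ replaced by $(n+K)k+nK$, up to an additive $2$. Divide by $T$, and let $T\to\infty$, then $\eps\downarrow0$ and $v\downarrow V_n$. The upper limit of the normalized minimax CVaR is at most $V_n+2K/n$.

By Appendix~\ref{app:gamelower}, the lower limit of the normalized minimax VaR is at least $V_n$. Since $n$ is arbitrary and $\VaR_\delta\le\CVaR_\delta$, both limits exist, coincide and satisfy the stated bounds. \qed

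\end{document}
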